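# Limits of adaptation for honest credible sets in sparse generalized linear models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In a generalized linear model with $n$ observations and $p$ predictors, a sparse posterior can contract at the rate $\epsilon_0=\{(s_0\log p)/n\}^{1/2}$ in the root-average-squared Hellinger metric without knowledge of the sparsity $s_0$. We ask how small a credible or confidence set can be at an $s_0$-sparse truth if it must cover every $s_1$-sparse truth, for which the rate is $\epsilon_1\ge\epsilon_0$. We answer this in the worst case over fixed designs, assuming known dispersion, $p\ge n^3$, small $\epsilon_1$, means of size at most $p$ and variances at least $1/p$. The answer depends on the response family and not on the link. For normal and gamma responses it is $\min(\epsilon_1,\epsilon_0+n^{-1/4})$. For Poisson, negative binomial and binomial responses with at least two trials it is $\min(\epsilon_1,\epsilon_0^{1/2})$, up to a logarithmic factor, so the range of adaptation familiar from linear regression disappears. For binary responses it is $\epsilon_1$. The adaptive upper bounds come from a credible set for the fractional posterior, calibrated by bounded residuals. For the non-binary families above, this set has finite-sample coverage for every prior and every mean vector.

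*Some key words*: Adaptive confidence set; Count data; Fractional posterior; Generalized linear model; High-dimensional regression; Uncertainty quantification.

## 1. INTRODUCTION

A main reason for computing a posterior distribution is that it comes with a statement of its own accuracy. For sparse generalized linear models the accuracy itself is well understood. Jeong and Ghosal (2021) showed, under conditions on the prior and the size of the signal, that usual and fractional posteriors contract at a rate that adapts to the unknown sparsity. Their Hellinger result needs no compatibility condition on the design and allows non-canonical links. Lee et al. (2025) proved selection consistency, and Li and Lu (2026) obtained a Bernstein–von Mises theorem. These last two results require the nonzero coefficients to be separated from zero. Without separation, it remains to be determined whether the data can certify the accuracy that the posterior achieves.

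For Gaussian errors this question has a classical answer. A set is called honest if its coverage holds uniformly over the model. With known variance, honest sets can adapt down to a diameter of order $n^{-1/4}$ and in general no further (Li, 1989; Baraud, 2004; Robins and van der Vaart, 2006). In sparse linear regression, full adaptation is therefore possible when $s_0\log p\gtrsim n^{1/2}$ (Nickl and van de Geer, 2013); see also Cai and Guo (2018). Below that level, sparse credible sets attain coverage after deceptive parameters are removed (Belitser and Ghosal, 2020; Castillo and Szabó, 2020). For binary regression, adaptive sets exist over certain ranges of smoothness classes under a random design (Mukherjee and Sen, 2018; Aronow and Lopatto, 2026). We know of no corresponding theory for sparse generalized linear models.

We consider independent responses $Y_1,\dots,Y_n$ from a natural exponential family, with
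$$
f_\mu(y)=\exp\{y\theta-b(\theta)+c(y)\},\qquad \mu=b'(\theta),\qquad h(\mu_i)=X_i^{\rm T}\beta .
\tag{1}
$$
A common known dispersion is absorbed into the family. The predictors $X_i\in\mathbb R^p$ are fixed. The link $h$ is any continuously differentiable bijection from the open mean space onto $\mathbb R$ with $h'>0$.

Since the variance is a known function of the mean, one might expect the Gaussian answer to carry over. It does so for only one of three types of response. Put $\epsilon_j=\{(s_j\log p)/n\}^{1/2}$. Under the conditions of Theorem 2, with variances allowed to be as small as $1/p$, the optimal Hellinger diameter at sparsity $s_0$ of a set that is honest at sparsity $s_1$ has the following order in the worst case over designs.

| Response | Optimal diameter |
|---|---|
| Normal, gamma | $\min(\epsilon_1,\ \epsilon_0+n^{-1/4})$ |
| Poisson, negative binomial, binomial with at least two trials | $\min(\epsilon_1,\ \epsilon_0^{1/2})$, up to a power of $\log n$ |
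| Binary | $\epsilon_1$ |

The second line is the main finding. For counts, the accuracy that can be certified is the square root of the accuracy that can be achieved, unless the non-adaptive rate is smaller. The cause is low counts, and we describe the transition: if all variances are at least $\omega\ge\epsilon_0$, the contraction rate must be inflated by $\omega^{-1/2}$, again up to a logarithmic factor. When the means lie in a fixed compact interval, the first line holds for every family with at least three support points.

Our upper bounds follow the principle of Li (1989) and Robins and van der Vaart (2006), which is to estimate the loss. The new ingredient is a bounded residual that detects lack of fit to second order, uniformly over the mean space and without sample splitting. Like the modified Pearson statistic of Farrington (1996), it is orthogonal to the score. We combine it with the change-of-measure method of Zhang (2006).

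The lower bound for counts uses moment matching (Lepski et al., 1999; Wu and Yang, 2016). It is related to the difficulty of tolerant testing of discrete distributions (Daskalakis et al., 2018; Canonne et al., 2022), although here the null hypothesis is exactly sparse. The mechanism in the binary case, that a mixture of Bernoulli laws is again Bernoulli, has precedents in Carpentier et al. (2018) and Barber (2020).

## 2. SETUP AND PRIOR SPECIFICATION

### 2.1. *Notation*

Let $V(\mu)$ be the variance of $f_\mu$, and let $H^2(\mu,\mu')=\int(f_\mu^{1/2}-f_{\mu'}^{1/2})^2$. For mean vectors put $H_n^2(\mu,\mu')=n^{-1}\sum_iH^2(\mu_i,\mu_i')$. Diameters refer to $H_n$. The true mean vector is $\mu_0$, the mean vector given by (1) is $\mu(\beta)$, and $s_\beta$ is the number of nonzero entries of $\beta$. The design matrix is $X$, with largest absolute entry $\|X\|_\infty$. We write KL for Kullback–Leibler divergence.

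The confidence level is $1-\gamma$, with $\gamma\in(0,1/10]$ fixed. The letters $c,C$ and the symbols $\lesssim,\asymp$ involve positive constants. Unless stated otherwise, these depend only on the response model of §2.2, on $\gamma$, and on the power $\alpha$ of §2.3.

### 2.2. *Three types of response*

A response model is a family (1) together with a nondegenerate interval $\mathcal M$ of permitted means.

* It is **regular** if the standardized eighth moment is bounded on $\mathcal M$ and $\inf_{\mathcal M}(2+V'')>0$.
* It is of **count** type if the family is Poisson, negative binomial with known size, or binomial with a fixed number $m\ge2$ of trials, and $\mathcal M$ is the whole mean space.
* It is **binary** if the family is Bernoulli and $\mathcal M=(0,1)$.

If $m_3,m_4$ are the standardized third and fourth moments, the cumulant recursion $\kappa_{j+1}=V\kappa_j'$ gives
$$
V'/V^{1/2}=m_3,\qquad 2+V''=m_4-m_3^2-1 .
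\tag{2}
$$
The last quantity is nonnegative and vanishes only for two-point laws. Hence every family with at least three support points is regular on compact intervals. The normal and gamma families are regular on their whole mean spaces, because their standardized laws do not depend on $\mu$.

Define the scale $\psi=V^{1/2}$ in the regular case and $\psi=(1+V)^{1/2}$ in the count case. Put $v=V/\psi^2$, so that $v\equiv1$ in the regular case.

### 2.3. *Prior specification*

Let $\Pi$ be any prior on $\mathcal M^n$, for example one induced by a sparse prior on $\beta$. With $\Lambda(\mu)=\prod_i(f_{\mu_i}/f_{\mu_{0i}})(Y_i)$ and $\alpha\in(0,1]$, let $Q$ be the posterior defined by $dQ\propto\Lambda^\alpha\,d\Pi$. Coverage will need no condition on $\Pi$. To bound the size of the credible set we use the usual prior mass condition.

*Assumption* 1. For some $k\ge1$, $\ \Pi\{\mu:\sum_i{\rm KL}(f_{\mu_{0i}},f_{\mu_i})\le k\}\ge e^{-k}$.

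For sparse priors $k$ is typically of order $s_0\log p$; see §4.1.

## 3. THE SIZE OF HONEST SETS

### 3.1. *A calibrated credible set*

For a scalar $\mu\in\mathcal M$, let $Z=(y-\mu)/\psi(\mu)$ and $g=\tanh Z$. Define the residual
$$
U_\mu(y)=A_1(g^2-E_\mu g^2)-A_2(g-E_\mu g),\qquad A_l={\rm cov}_\mu(g^l,Z)/v(\mu).
\tag{3}
$$
Under $f_\mu$ it is orthogonal to $1$ and to $y$. For a binary response, any function with this property is zero. For the other two types the residual detects errors of either sign.

**LEMMA 1 (RESIDUALS).** *Let the response model be regular or of count type. For $\mu,\mu'\in\mathcal M$ put $d=d(\mu,\mu')=\min\{1,|\int_\mu^{\mu'}dt/\psi(t)|\}$. Then*

(i) $|U_\mu|\lesssim1$, $\ E_\mu U_\mu=0$ *and* $E_\mu U_\mu^2\lesssim v(\mu)^2$;

(ii) $E_{\mu'}U_\mu\asymp d^2$;

(iii) $\sup_y|U_\mu(y)-U_{\mu'}(y)|+|v(\mu)-v(\mu')|\lesssim d$;

(iv) $d^2\lesssim H^2(\mu,\mu')\lesssim\min\{d,\ d^2/v(\mu)\}$.

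Thus the residual measures $d^2$, whereas the loss can be as large as $d^2/v$. We compensate by weighting. For $\lambda\in(0,1]$ and $\mu\in\mathcal M^n$, put
$$
T_\lambda(\mu)=\sum_{i=1}^n\frac{\lambda}{\lambda+v(\mu_i)}\,U_{\mu_i}(Y_i),\qquad N_\lambda(\mu)=\#\{i:v(\mu_i)<\lambda\},
$$
$$
R(\lambda,x)=\frac1\lambda\Big\{\Big(\int T_\lambda\,dQ\Big)_++{\rm KL}(Q,\Pi)+x\Big\}+(nx)^{1/2}+\lambda\int N_\lambda\,dQ .
$$
With $x_j=\log\{4(j+1)^2/\gamma\}$ and a constant $A$, define
$$
\hat r^2=\frac An\inf_{j\ge0}R(2^{-j},x_j)+\frac1\gamma\iint H_n^2\,dQ\,dQ,\qquad
\hat C=\Big\{\mu:\int H_n^2(\mu,\mu')\,dQ(\mu')\le\hat r^2\Big\}.
\tag{4}
$$
The triangle inequality in $L^2(Q)$ shows that ${\rm diam}\,\hat C\le2\hat r$.

**THEOREM 1 (HONEST CREDIBLE SET).** *Let the response model be regular or of count type. There is a constant $A$, depending only on that model, such that the following hold for every $n$ and every prior.*

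(i) *For $\alpha\in(0,1]$, we have $Q(\hat C)\ge1-\gamma$, and $\mathbb P_{\mu_0}(\mu_0\in\hat C)\ge1-\gamma$ for every $\mu_0\in\mathcal M^n$.*

(ii) *If $\alpha<1$ and Assumption 1 holds, then with probability at least $1-\gamma$,*
$$
n\hat r^2\lesssim\min_{j\ge0}\big\{2^j(k+x_j)+(nx_j)^{1/2}+2^{-j}N_{2^{1-j}}(\mu_0)\big\}.
\tag{5}
$$
*In particular $\hat r\lesssim(k/n)^{1/2}+n^{-1/4}$ in the regular case, and $\hat r\lesssim(k/n)^{1/4}$ in the count case when $\log n\le k\le n$.*

The coverage statement does not require the truth to be sparse or the link to be correct. For counts, (5) shows that the set also adapts to the number of observations with small variance.

### 3.2. *Optimality*

When the means of count responses are small, the only evidence of unmodelled fluctuation is an excess of counts of two or more. A fluctuation of size $\delta$ in each mean produces about $n\delta^2$ of these. The next lemma shows that a comparable number of isolated large means can imitate the entire distribution. Write $f^z$ for the density with $e^\theta=z$.

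**LEMMA 2 (CONCEALMENT).** *For a count family and every sufficiently small fixed $z_*>0$ there is a constant $C$ with the following property. Whenever $0<2\delta\le z_0\le z_*$ and $D\ge2$ is an integer, there are measures $\sigma_0,\sigma_1$ on $[z_0/2,2z_*]$, with at most $D+2$ atoms in total and a common mass $w\le C\delta^2D^4$, such that*
$$
\frac1{1+w}\Big\|f^{z_0}+\int f^z\,d\sigma_0-\frac{f^{z_0+\delta}+f^{z_0-\delta}}2-\int f^z\,d\sigma_1\Big\|_1\le C2^{-D}.
$$

The concealed fluctuation has squared Hellinger size $\delta^2/z_0$. For $z_0\asymp\delta$ this is, up to powers of $D$, the square root of the fraction of observations used to conceal it.

To state the main result, let
$$
\mathcal B(s)=\{\mu(\beta):s_\beta\le s,\ \text{and }\mu_i(\beta)\in\mathcal M,\ |\mu_i(\beta)|\le p,\ V\{\mu_i(\beta)\}\ge\omega\text{ for all }i\}.
$$
Let $\rho(X)$ be the infimum of those $r$ for which some confidence set $C_n$ satisfies
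$$
\inf_{\mu\in\mathcal B(s_1)}\mathbb P_\mu(\mu\in C_n)\ge1-\gamma,\qquad
\inf_{\mu\in\mathcal B(s_0)}\mathbb P_\mu({\rm diam}\,C_n\le r)\ge1-\gamma .
$$
Put $\rho=\sup\{\rho(X):\|X\|_\infty\le1\}$.

**THEOREM 2 (TRICHOTOMY).** *There are positive constants $c_0,\omega_0,n_0$ such that the following hold for every link whenever $n\ge n_0$, $p\ge n^3$, $4\le s_0\le s_1$, $s_1\log p\le c_0n$ and $1/p\le\omega\le\omega_0$.*

(i) *For a regular model, $\rho^2\asymp\min(\epsilon_1^2,\ \epsilon_0^2+n^{-1/2})$.*

(ii) *For a count model,*
$$
\min\Big\{\epsilon_1^2,\ \epsilon_0^2+n^{-1/2}+\frac{\epsilon_0^2(\log n)^{-5}}{\max(\omega,\epsilon_0)}\Big\}\lesssim\rho^2\lesssim\min\Big\{\epsilon_1^2,\ n^{-1/2}+\frac{\epsilon_0^2}{\max(\omega,\epsilon_0)}\Big\}.
$$

(iii) *For the binary model, $\rho^2\asymp\epsilon_1^2$.*

The lower bounds apply to all confidence sets, and hence to credible sets from any prior with any inflation factor. The designs in their proofs are constructed for the purpose. Both departures from the Gaussian theory also occur for standard designs, as we show next. Honesty at sparsity $s_1$ now means coverage at least $1-\gamma$ whenever $s_\beta\le s_1$.

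**THEOREM 3 (STANDARD DESIGNS).** (i) *Let the response be binary, with a fixed link on which the constants may depend. Let $X$ consist of an intercept and $p-1$ columns of independent random signs, where $p\ge n^3$, $s_1\ge2$ and $s_1\log p\le n$. With probability tending to one over $X$, every set that is honest at sparsity $s_1$ has, at some intercept-only truth, diameter at least $c\epsilon_1$ with probability at least $2/5$.*

(ii) *Let the response be of count type, let $X=(1_n,I_n)$, and let $4\le s_0\le s_1\le n$ with $n$ large. Every set that is honest at sparsity $s_1$ has, at some $s_0$-sparse truth, diameter at least $c(s_0s_1)^{1/4}/(n^{1/2}\log n)$ with probability at least $2/5$.*

Part (i) uses a second-moment calculation of the kind in Ingster et al. (2010), and is close to the testing bound of Ma et al. (2021) for logistic regression with a Gaussian design. Part (ii) concerns sparse departures from a common background rate. There the diameter exceeds the contraction rate by an unbounded factor whenever $s_1/\{s_0(\log n)^6\}\to\infty$, however large $s_0$ is.

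## 4. APPLICATIONS

### 4.1. *Examples of the prior*

*Example* 1 (*Spike and slab*). Take the model-size prior of Jeong and Ghosal (2021, §2.2) with a standard Laplace slab. Use the identity link for normal data, the logit link for binomial data, or the log link for Poisson, negative binomial or gamma data. Suppose that $p>n$, $s_0=s_{\beta_0}\ge1$, $\|X\|_\infty\le1$ and $\|\beta_0\|_\infty+\|X\beta_0\|_\infty\lesssim\log p$. A change $t\in[-1,1]$ in one linear predictor then produces divergence at most $p^Ct^2$. A cube of side $p^{-C'}$ around $\beta_0$ on its support has prior mass at least $p^{-C''s_0}$. Hence Assumption 1 holds with $k\asymp s_0\log p$.

*Example* 2 (*Arbitrary design*). In the setting of Theorem 2, divide $[-p,p]$ into cells of length $p^{-2}$. The cells containing $\mu_1(\beta),\dots,\mu_n(\beta)$ are determined by fewer than $p^4$ linear inequalities in $\beta$. On a support of size $s$, the standard count for hyperplane arrangements allows at most $p^{4s}$ patterns. So $\mathcal B(s)$ realizes at most $p^{5s}$ patterns.

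Choose one member of $\mathcal B(s)$ for each pattern, put the uniform law on these, and mix over $s$ with weights proportional to $2^{-s}$. Between two permitted means in one cell we have $V\ge1/(2p)$, because $V^{1/2}$ is Lipschitz in the regular case and $V$ is monotone or concave otherwise. Since ${\rm KL}(f_\mu,f_{\mu'})=\int_\mu^{\mu'}(t-\mu)/V(t)\,dt$, their divergence is at most $p^{-3}$. Thus Assumption 1 holds throughout $\mathcal B(s)$ with $k=6s\log p$, simultaneously for all $s\ge1$.

### 4.2. *Examples of generalized linear models*

The following statements are under the conditions of Theorem 2.

*Example* 3 (*Gamma regression*). The model is regular. With the prior of Example 2 and $\alpha<1$, the set (4) covers every mean vector and has diameter of order $\epsilon_0$ on $\mathcal B(s_0)$ as soon as $s_0\log p\gtrsim n^{1/2}$.

*Example* 4 (*Poisson and negative binomial regression*). Suppose $s_0\log p\asymp n^{1/2}$ and $s_1\log p\asymp n$. The contraction rate is $n^{-1/4}$. This rate can be certified if the means are bounded away from zero. If they may be as small as $n^{-1/4}$, the best diameter over designs is $n^{-1/8}$, up to a logarithmic factor.

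*Example* 5 (*Logistic and probit regression*). With one trial per observation no adaptation is possible in the worst case, even if the success probabilities stay away from zero and one. With two trials per observation and such probabilities, the Gaussian rate is restored.

## 5. DISCUSSION

The power of $\log n$ in Theorem 2(ii) is not claimed to be sharp. That result is a worst case over designs, and we do not claim that the square-root rate occurs for every design. The size bound in Theorem 1 is proved only for fractional posteriors, because tempering is used to control ${\rm KL}(Q,\Pi)$; coverage holds for the usual posterior too.

The constant $A$ has not been optimized, and the radius involves the marginal likelihood through ${\rm KL}(Q,\Pi)$. Practical use would need numerical calibration. Known dispersion is also essential to the method, as it already is for Gaussian data (Baraud, 2004).

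## APPENDIX: PROOFS

### A.1. *Proof of Lemma 1*

For a count family, fix a small $c_1>0$. The function $V$ is quadratic, $V''>-2$ and $V'^2\lesssim1+V$. By the cumulant recursion, the family is regular on $\{V\ge c_1\}$, where also $\psi\asymp V^{1/2}$. The rest of $\mathcal M$ is a neighbourhood of $0$ or, for the binomial, of $m$. The reflection $y\mapsto m-y$ reduces the second to the first. Near $0$ the map $\mu\mapsto f_\mu$ extends analytically to $\mu=0$ with values in $\ell^1$. There, $f_\mu(j)\asymp\mu^j$ for $j=0,1,2$, $\ \sum_{y\ge2}yf_\mu(y)\lesssim\mu^2$ and $v\asymp\mu$.

We first note that
$$
|\psi'|+\psi|v'|\lesssim1,\qquad \psi^j\|\partial_\mu^jf_\mu\|_1\lesssim1\quad(j=1,2,3).
\tag{A1}
$$
The first bound follows from (2) or from $V'^2\lesssim1+V$. On a regular range, $V^{j/2}\partial_\mu^jf_\mu/f_\mu$ is a polynomial of degree $j$ in the standardized response, with coefficients that are polynomials in $V'/V^{1/2}$ and $V''$. This gives the second bound there. Near $0$ it follows from analyticity.

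*Parts* (i) *and* (iii). We have $A_l=\psi\int g^l\partial_\mu f_\mu$, and $\psi\,\partial_\mu g=-(1+Z\psi')\,{\rm sech}^2Z$ is bounded. By (A1), both $U_\mu$ and $\psi\,\partial_\mu U_\mu$ are uniformly bounded. This proves (iii) and the first claim of (i).

From (3), $E_\mu U_\mu=E_\mu(YU_\mu)=0$. Near $\mu=0$ the second identity gives $|U_\mu(1)|\lesssim\mu$, and the first then gives $|U_\mu(0)|\lesssim\mu^2$. Hence $E_\mu U_\mu^2\lesssim\mu^2$. Elsewhere $v\asymp1$, so (i) follows.

*Part* (ii). Fix $\mu$, and put $F(u)=E_{\mu+u\psi(\mu)}U_\mu$. Then $F(0)=F'(0)=0$. Let $Z_1,Z_2,Z_3$ be independent copies of $Z$ under $f_\mu$, let $g_l=\tanh Z_l$, and write $\Delta(a)=\prod_{l<l'}(a_{l'}-a_l)$. We claim that
$$
A_1=\frac{E(g_1-g_2)(Z_1-Z_2)}{2v},\qquad F''(0)=\frac{E\,\Delta(g)\Delta(Z)}{6v^3}.
\tag{A2}
$$
The first identity is immediate. For the second, the functions $e_j=\psi^j\partial_\mu^jf_\mu/f_\mu$, $j=0,1,2$, are polynomials in $Z$ with leading terms $Z^j/v^j$. The matrix $\{E(g^le_j)\}_{0\le l,j\le2}$ has first row $(1,0,0)$, so its determinant is $F''(0)$. Now apply Andréief's identity,
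$$
\det\{E(g^le_j)\}=\tfrac16E\big[\det(g_r^{\,l})\det\{e_j(Z_r)\}\big].
$$

Both integrands in (A2) are nonnegative. On a regular range, $E\Delta(Z)^2=6v^3(2+V'')\gtrsim1$ and $E\Delta(Z)^4\lesssim1$. By the Cauchy–Schwarz and Chebyshev inequalities, a fixed proportion of $E\Delta(Z)^2$ comes from $\{\max_l|Z_l|\le C\}$. On this event $\Delta(g)\Delta(Z)\gtrsim\Delta(Z)^2$. Thus $F''(0)\gtrsim1$, and the same argument with pairs gives $A_1\gtrsim1$. Near $\mu=0$, both conclusions follow by keeping only the response values $(0,1,2)$ and $(0,1)$, whose probabilities have orders $v^3$ and $v$.

By (A1), $\psi$ changes by a bounded factor and $F'',F'''$ are bounded for $|u|\le u_0$, where $u_0$ is a small constant. Therefore $F(u)\asymp u^2$ on this range, and $d\asymp\min(|u|,1)$ for all $u$.

For $u>u_0$ we use the variation-diminishing property of exponential families (Brown et al., 1981). It states that $\mu'\mapsto E_{\mu'}\varphi$ has no more sign changes than $\varphi$, and that the signs occur in the same order if the numbers agree. The function $\varphi=U_\mu-F(u_0)/2$ is a convex quadratic in the increasing function $g$, so its sign pattern is a subsequence of $(+,-,+)$. Its expectation is negative at $0$ and positive at $u_0$, and so cannot be negative at $u>u_0$. The case $u<-u_0$ is the same. Hence $F(u)\asymp1$ for $|u|>u_0$, which proves (ii).

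*Part* (iv). The function $u\mapsto E_{\mu+u\psi(\mu)}\,g$, with $g$ held fixed, is increasing. It has derivative $A_1\gtrsim1$ at zero and a bounded second derivative nearby. Hence $d\lesssim\|f_\mu-f_{\mu'}\|_1\le2H$.

By (A1), $H^2\le\|f_\mu-f_{\mu'}\|_1\lesssim d$. If $d\le cv(\mu)$ for a small $c$, then $v\ge v(\mu)/2$ between $\mu$ and $\mu'$, and
$$
H\le\tfrac12\Big|\int_\mu^{\mu'}V^{-1/2}\Big|\lesssim d/v(\mu)^{1/2}.
$$
Otherwise $H^2\lesssim d\lesssim d^2/v(\mu)$. □

### A.2. *Proof of Theorem 1*

We use the change-of-measure inequality
$$
\int\varphi\,dQ\le{\rm KL}(Q,\Pi)+\log\int e^\varphi\,d\Pi .
\tag{A3}
$$
Write $L(\mu)=nH_n^2(\mu,\mu_0)$. The next lemma is a form of the bound of Zhang (2006), and holds for all three types of response.

**LEMMA A1.** *If $\alpha<1$ and Assumption 1 holds, then $\mathbb E_{\mu_0}\{\int L\,dQ+{\rm KL}(Q,\Pi)\}\lesssim k$.*

*Proof.* Let $\alpha'=(1+\alpha)/2$. The inequality $\int f^{\alpha'}f_0^{1-\alpha'}\le1-(1-\alpha')\int(f^{1/2}-f_0^{1/2})^2$ gives $\mathbb E_{\mu_0}\Lambda^{\alpha'}\le e^{-(1-\alpha')L}$. Apply (A3) to $\varphi=\alpha'\log\Lambda+(1-\alpha')L$, and use $\alpha\int\log\Lambda\,dQ={\rm KL}(Q,\Pi)+\log\int\Lambda^\alpha d\Pi$. This yields
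$$
\Big(\frac{\alpha'}\alpha-1\Big){\rm KL}(Q,\Pi)+(1-\alpha')\int L\,dQ\le\log\int e^\varphi d\Pi-\frac{\alpha'}\alpha\log\int\Lambda^\alpha d\Pi .
$$
By Jensen's inequality, the first term on the right has nonpositive expectation. Restricting to the set in Assumption 1 and using Jensen's inequality again gives $\mathbb E_{\mu_0}\log\int\Lambda^\alpha d\Pi\ge-(1+\alpha)k$. □

Fix $\lambda\in(0,1]$, $x>0$ and a nonrandom $\mu\in\mathcal M^n$. Put $a_i=\lambda/\{\lambda+v(\mu_i)\}$, define $a_{0i}$ likewise from $\mu_{0i}$, and let
$$
d_i=d(\mu_i,\mu_{0i}),\qquad W_i=a_iU_{\mu_i}(Y_i)-a_{0i}U_{\mu_{0i}}(Y_i).
$$
Lemma 1 gives $|W_i|\lesssim1$ and $\mathbb E W_i\asymp a_id_i^2$. Also
$$
|a_i-a_{0i}|=\frac{a_i\,|v(\mu_i)-v(\mu_{0i})|}{\lambda+v(\mu_{0i})},
$$
so that
$$
\mathbb EW_i^2\lesssim a_i^2d_i^2+(a_i-a_{0i})^2v(\mu_{0i})^2\lesssim a_id_i^2 .
$$
For a small constant $t>0$ it follows that $\mathbb Ee^{-tW_i}\le e^{-ca_id_i^2}$ and $\mathbb Ee^{tW_i}\le e^{Cd_i^2}$.

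Multiply over $i$, integrate against $\Pi$, and apply Markov's inequality and (A3). Each of the following then holds with probability at least $1-e^{-x}$:
$$
c\int\sum_ia_id_i^2\,dQ\le t\int T_\lambda\,dQ-tT_\lambda(\mu_0)+{\rm KL}(Q,\Pi)+x,
\tag{A4}
$$
$$
t\int T_\lambda\,dQ\le tT_\lambda(\mu_0)+C\int\sum_id_i^2\,dQ+{\rm KL}(Q,\Pi)+x.
\tag{A5}
$$
The summands of $T_\lambda(\mu_0)$ are centred and bounded, with variances at most $C\lambda^2$. By Bernstein's inequality, for either choice of sign,
$$
\pm T_\lambda(\mu_0)\le C\{\lambda(nx)^{1/2}+x\}
\tag{A6}
$$
with probability at least $1-e^{-x}$. The constants in (A4)–(A6) depend only on the response model.

*Coverage.* If $v(\mu_i)\ge\lambda$, then $d_i^2/v(\mu_i)\le2a_id_i^2/\lambda$. If $v(\mu_i)<\lambda$, then $d_i\le d_i^2/(2\lambda)+\lambda/2\le a_id_i^2/\lambda+\lambda$. By Lemma 1(iv),
$$
L(\mu)\lesssim\lambda^{-1}\sum_ia_id_i^2+\lambda N_\lambda(\mu).
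$$
Together with (A4) and (A6), this shows that for a suitable $A$,
$$
\mathbb P_{\mu_0}\Big\{\int L\,dQ\le A\,R(\lambda,x)\Big\}\ge1-2e^{-x}.
\tag{A7}
$$
Since $\sum_j2e^{-x_j}\le\gamma$, coverage follows. Markov's inequality and the second term of $\hat r^2$ give $Q(\hat C)\ge1-\gamma$.

*Size.* If $v(\mu_i)<\lambda$ and $v(\mu_{0i})\ge2\lambda$, then $d_i\gtrsim\lambda$. Since $\sum_id_i^2\lesssim L$, we obtain $\lambda N_\lambda(\mu)\le\lambda N_{2\lambda}(\mu_0)+CL(\mu)/\lambda$. Also $n\iint H_n^2\,dQ\,dQ\le4\int L\,dQ$.

Combine these bounds with (A5), (A6), Lemma A1 and Markov's inequality. For $x\ge x_0$, with probability at least $1-\gamma$,
$$
R(\lambda,x)+n\iint H_n^2\,dQ\,dQ\lesssim\frac{k+x}\lambda+(nx)^{1/2}+\lambda N_{2\lambda}(\mu_0).
\tag{A8}
$$
Applying this at the nonrandom minimizing $j$ proves (5). In the regular case take $j=1$, for which $N_1=0$. In the count case take $2^{-j}\asymp(k/n)^{1/2}$, for which $x_j\lesssim k$. □

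### A.3. *Proof of Lemma 2*

Write $f^z(y)=c_yz^y/G(z)$. Take $z_*$ so small that the series $G$ converges and has no zeros on a disc of radius larger than $4z_*$. The map $z\mapsto f^z\in\ell^1$ is analytic there. Its Taylor polynomial of degree $D$ therefore has error at most $C2^{-D}$ on $[0,2z_*]$.

Give the real polynomials of degree at most $D$ the supremum norm on $\mathcal J=[z_0/2,2z_*]$, and consider the functional
$$
\mathcal L(P)=\tfrac12\{P(z_0+\delta)+P(z_0-\delta)\}-P(z_0).
$$
Markov's polynomial inequality states that $\|P'\|\le2D^2\|P\|/|\mathcal J|$. Using it twice gives $|\mathcal L(P)|\le\delta^2\|P''\|/2\le C\delta^2D^4\|P\|$.

The dual unit ball is the convex hull of the signed point evaluations. By Carathéodory's theorem, $\mathcal L$ is represented on these polynomials by a signed measure $\sigma_0-\sigma_1$ with at most $D+2$ atoms and total variation at most $C\delta^2D^4$. Since $\mathcal L(1)=0$, the two parts have a common mass $w$.

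The signed measure integrated against $f^z$ in the lemma annihilates polynomials of degree at most $D$ and has total variation at most $2+2w$. Only the Taylor error remains. □

### A.4. *Tools for the lower bounds*

**LEMMA A2.** *Let $B_0,B_1$ be finite sets of mean vectors at $H_n$-distance at least $r$. Let $\Pi_0,\Pi_1$ be priors with $\Pi_j(B_j)\ge0.9$ whose marginal laws of the data are within total variation $0.1$. If $C_n$ has coverage at least $0.9$ on $B_0\cup B_1$, then $\mathbb P_\mu({\rm diam}\,C_n\ge r)\ge2/5$ for some $\mu\in B_0$.*

*Proof.* Under the $j$th marginal, $C_n$ meets $B_j$ with probability at least $0.81$. Under the marginal of $\Pi_0$, it therefore meets both sets with probability at least $0.81+0.71-1=0.52$. At most $0.1$ of this comes from parameters outside $B_0$. □

**LEMMA A3.** *Let $S$ be an $\ell\times sM$ matrix of independent random signs, with its columns in $s$ groups of $M$. Pick one column uniformly from each group, and let $Z_i$ be $s^{-1/2}$ times the sum of the picked entries in row $i$. Draw $Y_i$ independently from densities $q(\cdot\mid Z_i)$. Let $P_S$ be the law of the data given $S$, and put*
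$$
\bar q=E\,q(\cdot\mid Z_1),\qquad I=\int{\rm var}\{q(y\mid Z_1)\}/\bar q(y).
$$
*Then $1+E\chi^2(P_S,\bar q^{\otimes\ell})\le(1+e^{\ell I/s}/M)^s$.*

*Proof.* Two independent picks agree in $j\sim{\rm Bin}(s,1/M)$ groups. The left side equals $E(1+I_j)^\ell$, where $I_j=\int{\rm cov}\{q(y\mid Z),q(y\mid Z')\}/\bar q(y)$ and $Z,Z'$ share $j$ signs.

Expand the symmetric function $q(y\mid Z)$ in products of the signs. The products of $l\ge1$ signs contribute to the covariance a fraction $\binom jl/\binom sl\le j/s$ of their contribution to the variance. So $I_j\le jI/s$, and the binomial moment generating function completes the proof. □

*The block construction.* Let $p\ge n^3$ and $4\le s\le n$, and let $\mu_+,\mu_-$ be two means with
$$
H^2(\mu_+,\mu_-)\le(s\log p)/(96n).
\tag{A9}
$$
Split the rows into $\lfloor s/4\rfloor$ nearly equal blocks, whose lengths lie between $2n/s$ and $16n/s$. Give each block $M=\lfloor p/(4n)\rfloor$ columns that consist of random signs on the block and vanish elsewhere. This uses at most $p/16$ columns.

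Pick one column uniformly for each block, and give row $i$ the mean $\mu_+$ or $\mu_-$ according to its sign. For any link, this mean vector is produced by an intercept and the picked columns.

For this two-point channel, $I=\int(f_{\mu_+}-f_{\mu_-})^2/\{2(f_{\mu_+}+f_{\mu_-})\}\le H^2(\mu_+,\mu_-)$. Apply Lemma A3 with one group to each block, and multiply over blocks. The expected $\chi^2$-divergence of the marginal law from $\{(f_{\mu_+}+f_{\mu_-})/2\}^{\otimes n}$ is at most
$$
(1+p^{1/6}/M)^n-1=o(1).
\tag{A10}
$$
Thus, with probability tending to one over the columns, the two laws are within total variation $o(1)$.

### A.5. *Proof of Theorem 2*

*Upper bounds.* Use the prior of Example 2 with $\alpha=1/2$. By Lemma A1, the set in (4) with the fixed radius $C\epsilon_1$ is honest on $\mathcal B(s_1)$. Hence $\rho\lesssim\epsilon_1$ for all three types. Theorem 1 gives the other bound in (i).

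For (ii), use the squared radius $A\,R(\lambda,x_0)/n$ with a single $\lambda$. This set is honest by (A7). If $\omega\ge\epsilon_0$, take $\lambda=\omega/4$, so that $N_{2\lambda}(\mu_0)=0$. Otherwise take $\lambda=\epsilon_0$. In each case (A8) gives the claim.

*Lower bounds.* We apply Lemma A2 four times. The designs may differ, since $\rho$ is a supremum. They are padded with zero columns and rescaled so that $\|X\|_\infty\le1$. Fix an interior point $\mu_*$ of $\mathcal M$, take $\omega_0<V(\mu_*)/2$, and let $c_0\le1/12$. In the first three steps $\mu_\pm=\mu_*\pm\delta$ with $\delta$ small. These means are permitted, and the Hellinger distances among $\mu_-,\mu_*,\mu_+$ have order $\delta$.

*Step* 1: $\rho\gtrsim\epsilon_0$. Take $\delta=c\epsilon_0$ and two independent block constructions with $s=s_0$ on the same blocks. Their marginals are within total variation $o(1)$ of each other. Two random sign vectors of length $\ell\ge24\log p$ differ in fewer than $\ell/4$ places with probability at most $e^{-\ell/8}\le p^{-3}$. By a union bound, we can fix the columns so that any mean vector from the first construction differs from any from the second in at least $n/4$ rows. Their distance is then at least $c\delta$.

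*Step* 2: $\rho\gtrsim\min(\epsilon_1,n^{-1/4})$. Take $\delta=c\min(\epsilon_1,n^{-1/4})$. Let $\Pi_1$ be the block construction with $s=s_1$, and let $\Pi_0$ be the point mass at the constant vector $\mu_*$. The map $\mu\mapsto f_\mu/f_{\mu_*}$ is smooth in $L^2(f_{\mu_*})$ near $\mu_*$. Hence
$$
\chi^2\{(f_{\mu_+}+f_{\mu_-})/2,\ f_{\mu_*}\}\lesssim\delta^4 .
$$
For small $c$ the two marginals are within total variation $0.1$, and the separation has order $\delta$.

*Step* 3: *binary responses.* Here $(f_{\mu_+}+f_{\mu_-})/2=f_{\mu_*}$ exactly. Step 2 therefore applies with $\delta=c\epsilon_1$. This completes (i) and (iii).

*Step* 4: *count responses.* Fix $z_*$ small enough that, on $(0,2z_*]$, the variance of $f^z$ has order $z$ and $\partial_zf^z(1)\asymp1$. For $2\delta\le z_0\le z_*$, the squared Hellinger distances among $f^{z_0-\delta},f^{z_0},f^{z_0+\delta}$ then have order $\delta^2/z_0$. The lower bound comes from the term $y=1$, and the upper bound from $H\le\frac12\int V^{1/2}d\theta$. Choose
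$$
\delta_0^2=\frac{c\,\epsilon_0^2}{(\log n)^5},\qquad z_0=K\max(\omega,\delta_0),\qquad\delta=\min(\delta_0,\ c\,\epsilon_1z_0^{1/2}).
$$
Here $K\ge2$ is a constant large enough that all variances on $[z_0/2,2z_*]$ are at least $\omega$. For small $\omega_0$ and $c$, we have $z_0\le z_*$, and (A9) holds for $f^{z_0\pm\delta}$ with $s=s_1$. Take $\sigma_0,\sigma_1,w$ from Lemma 2 with $D=\lceil2\log_2n\rceil$.

Under $\Pi_0$, start with every row at $z_0$. Under $\Pi_1$, start from the block construction with values $z_0\pm\delta$ and $s=s_1$. Under $\Pi_j$, then overwrite each row independently, with probability $w/(1+w)$, by a draw from $\sigma_j/w$.

Overwriting acts on the marginal law of the data as a Markov kernel, so it cannot increase total variation. By (A10) and Lemma 2, the two marginals are within total variation $o(1)+Cn2^{-D}=o(1)$.

It remains to realize the overwritten rows sparsely. Overwriting changes a linear predictor by one of at most $3(D+2)$ amounts. Let $J=\lfloor\log p/(3\log n)\rfloor\ge1$. Add to the design every vector with at most $J$ nonzero entries taken from these amounts. The number of such columns is at most
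$$
\{1+3n(D+2)\}^J\le n^{2J}\le p^{2/3}.
$$
For small $c$, the expected number of overwritten rows is at most
$$
nw\le Cn\delta_0^2(\log n)^4\le\lfloor s_0/4\rfloor J/10 .
$$
Let $B_j$ consist of the outcomes under $\Pi_j$ with at most $\lfloor s_0/4\rfloor J$ overwritten rows. Then $\Pi_j(B_j)\ge0.9$. These outcomes need at most $s_0/4$ of the added columns, so $B_j\subset\mathcal B(s_j)$.

Given one member of each set, at least $n/2$ rows are overwritten in neither. Therefore
$$
\rho^2\gtrsim\frac{\delta^2}{z_0}\gtrsim\min\Big\{\epsilon_1^2,\ \frac{\epsilon_0^2(\log n)^{-5}}{\max(\omega,\epsilon_0)}\Big\}.
$$
With Steps 1 and 2, this proves (ii). □

### A.6. *Proof of Theorem 3*

(i) Let $F=h^{-1}$ and $\kappa=c\epsilon_1$. Apply Lemma A3 with $\ell=n$, $s=s_1-1$, $M=\lfloor p/(4n)\rfloor$ and success probabilities $F(\kappa Z_i)$. These arise from an $s$-sparse coefficient vector, and define $\Pi_1$.

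The law $\bar q$ is Bernoulli with mean $\bar\mu=EF(\kappa Z_1)$, which is bounded away from zero and one. Thus $\bar q^{\otimes n}$ is an intercept-only model, and we let $\Pi_0$ be the point mass there. Since $|F(t)-F(0)|\lesssim|t|$, we have $I\lesssim\kappa^2$. For small $c$, the bound (A10) applies again.

We have $F(\kappa/2)-F(-\kappa/2)\gtrsim\kappa$. By monotonicity, $|F(\kappa Z_i)-\bar\mu|\gtrsim\kappa$ on at least one of the events $\{Z_i\ge1/2\}$ and $\{Z_i\le-1/2\}$. Each has probability at least $3/32$, by symmetry and the Paley–Zygmund inequality.

Jointly over the design and the picks, the $Z_i$ are independent. Hence the separation is at least $c\kappa$ with probability tending to one. By Markov's inequality, the hypotheses of Lemma A2 hold with probability tending to one over $X$.

(ii) Apply Lemma 2 with $D=\lceil2\log_2n\rceil$, $\ \delta^2=cs_0/\{s_1(\log n)^4\}$ and $z_0=2\delta$. Keep all but the first $s_1-1$ rows at $z_0$. Draw the first $s_1-1$ rows independently from one of the two normalized mixing laws in that lemma; this defines $\Pi_0$ and $\Pi_1$. Every outcome is $s_1$-sparse, and the marginals are within total variation $C/n$.

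For small $c$, with probability at least $0.9$ under $\Pi_j$, at most $s_0/4$ rows are drawn from $\sigma_j$. Such outcomes are $s_0$-sparse under $\Pi_0$. For any two such outcomes, one from each prior, at least $(s_1-1)/3$ rows have value $z_0$ in the first and $z_0\pm\delta$ in the second. Their squared distance is at least
$$
c\,s_1\delta/n\asymp(s_0s_1)^{1/2}/\{n(\log n)^2\}.
$$
Lemma A2 completes the proof. □

## REFERENCES

Aronow, P. M. and Lopatto, P. (2026). Adaptive confidence sets for binary regression without design smoothness. arXiv:2608.01309.

Baraud, Y. (2004). Confidence balls in Gaussian regression. *The Annals of Statistics*, 32:528–551.

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 14:3487–3524.

Belitser, E. and Ghosal, S. (2020). Empirical Bayes oracle uncertainty quantification for regression. *The Annals of Statistics*, 48:3113–3137.

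Brown, L. D., Johnstone, I. M., and MacGibbon, K. B. (1981). Variation diminishing transformations: a direct approach to total positivity and its statistical applications. *Journal of the American Statistical Association*, 76:824–832.

Cai, T. T. and Guo, Z. (2018). Accuracy assessment for high-dimensional linear regression. *The Annals of Statistics*, 46:1807–1836.

Canonne, C. L., Jain, A., Kamath, G., and Li, J. (2022). The price of tolerance in distribution testing. In *Conference on Learning Theory*.

Carpentier, A., Klopp, O., Löffler, M., and Nickl, R. (2018). Adaptive confidence sets for matrix completion. *Bernoulli*, 24:2429–2460.

Castillo, I. and Szabó, B. (2020). Spike and slab empirical Bayes sparse credible sets. *Bernoulli*, 26:127–158.

Daskalakis, C., Kamath, G., and Wright, J. (2018). Which distribution distances are sublinearly testable? In *ACM–SIAM Symposium on Discrete Algorithms*.

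Farrington, C. P. (1996). On assessing goodness of fit of generalized linear models to sparse data. *Journal of the Royal Statistical Society, Series B*, 58:349–360.

Ingster, Y. I., Tsybakov, A. B., and Verzelen, N. (2010). Detection boundary in sparse regression. *Electronic Journal of Statistics*, 4:1476–1526.

Jeong, S. and Ghosal, S. (2021). Posterior contraction in sparse generalized linear models. *Biometrika*, 108:367–379.

Lee, J., Chae, M., and Martin, R. (2025). Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253.

Li, H. and Lu, X. (2026). Bernstein–von Mises theorem for sparse generalized linear models. arXiv:2605.27137.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *The Annals of Statistics*, 17:1001–1008.

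Ma, R., Cai, T. T., and Li, H. (2021). Global and simultaneous hypothesis testing for high-dimensional logistic regression models. *Journal of the American Statistical Association*, 116:984–998.

Mukherjee, R. and Sen, S. (2018). Optimal adaptive inference in random design binary regression. *Bernoulli*, 24:699–739.

Nickl, R. and van de Geer, S. (2013). Confidence sets in sparse regression. *The Annals of Statistics*, 41:2852–2876.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *The Annals of Statistics*, 34:229–253.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62:3702–3720.

Zhang, T. (2006). From $\epsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *The Annals of Statistics*, 34:2180–2210.
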